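# On the Modified k-Spatial Medians Clustering with a Growing Number of Candidate Clusters

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The modified k-spatial medians clustering selects the number of clusters by minimizing a weight $w(k)$ times the k-median cost over $k\le K$. Jhun and Jin (2000) proved its strong consistency for fixed $K$. We study how fast $K=K_n$ may grow, for distributions on $R^p$ with a finite first moment and a positive optimal criterion value. We give a sufficient condition for strong consistency in terms of trimmed population costs. For regularly varying weights and bounds, the latter of positive index, a condition of this kind is necessary and sufficient for a stable form of consistency. For square integrable densities and $w(k)=k^\varepsilon$ with $1/p<\varepsilon<1+2/p$, consistency is lost at $K_n=n-c\,n^{(p+2-p\varepsilon)/(p+1)}$, with an explicit constant $c$. The remaining exponents $\varepsilon\ge 1/p$ are also treated, as is the data dependent exponent of Jhun and Jin under a moment of order greater than one.

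*Keywords:* Cluster analysis; k-spatial medians; Number of clusters; Quantization; Trimming.

## 1. INTRODUCTION

Let $X_1,X_2,\dots$ be independent observations from a distribution $F$ on $R^p$, $p\ge1$, and let $F_n$ be the empirical distribution of the first $n$. For a finite measure $\mu$ put

$$W_k(\mu)=\inf_{1\le|A|\le k}\int d(x,A)\,d\mu,\qquad d(x,A)=\min_{a\in A}\|x-a\|,$$

and write $W_k=W_k(F)$ and $W_{n,k}=W_k(F_n)$. Given a positive nondecreasing weight $w$ and a bound $K$, the procedure of Jhun and Jin (2000) has two steps:

(i) choose $k_n$ minimizing $w(k)W_{n,k}$ over $k\le K$, and a set $A_n$ attaining $W_{n,k_n}$;

(ii) group the observations by their nearest point of $A_n$.

Their main theorem says that $(k_n,A_n)$ converges almost surely to its population counterpart, provided that this is unique, $F$ has a finite first moment, and $K$ is fixed. The guarantee thus requires an upper bound on the number of clusters to be known beforehand. The bound cannot simply be dropped, since $W_{n,n}=0$. The question is how fast it may grow with $n$.

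Consistency for fixed $k$ goes back to Pollard (1981). Weighted criteria for k-means were studied by Marriott (1971), Krzanowski and Lai (1988), Gaenssler (1988) and Rost (1995). The closest later work that we know is Jaffe (2022). He removed the uniqueness assumption, proved consistency of the centers whenever a data dependent $k_n$ stabilizes, and verified stabilization for an elbow rule. His continuity argument controls additive errors in $W_{n,k}$, which is not enough once the errors are multiplied by an unbounded weight. Godichon-Baggioni and Surendran (2022) allow all $k\le n$ with an additive penalty. Their result is an oracle inequality for the risk with bounded data, not convergence of $k_n$.

The cost $W_{n,k}$ with growing $k$ has been studied in location theory. For uniform samples, Fisher and Hochbaum (1980), Papadimitriou (1981) and Zemel (1984) reach the range $k=o(n/\log n)$. Hochbaum and Steele (1982) treat $k$ proportional to $n$ in the unit square, and McGivney and Yukich (1999) treat a version with bounded cluster sizes. Trimmed costs were developed by Cuesta-Albertos et al. (1997). The idea that a sample represents a population up to some discarded mass appears, with constant factor losses, in Charikar et al. (2003) and Meyerson et al. (2004).

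In this paper we compare $W_{n,k}$ with the population cost from which a mass of order $k/n$ has been trimmed. The comparison holds for every $F$, has arbitrarily small relative error, and loses no logarithmic factor. It gives a consistency theorem for growing $K$, together with a converse. For densities we then follow $W_{n,k}$ up to $k=n-o(n)$ and obtain exact thresholds.

## 2. THE MODIFIED CLUSTERING WITH A GROWING BOUND

Throughout, $\int\|x\|\,dF<\infty$. The minimization in (i) runs over $k\le K_n$, where $K_n$ is a deterministic sequence of positive integers with limit $K\le\infty$. Put

$$M^*=\inf_{k\le K}w(k)W_k,\qquad \mathcal K^*=\{k\le K:\ w(k)W_k=M^*\}.\tag{2.1}$$

We call the procedure *strongly consistent* if $\mathcal K^*$ is finite and nonempty and if, almost surely, for every choice of minimizers,

(i) $k_n\in\mathcal K^*$ for all large $n$, and

(ii) the Hausdorff distance from $A_n$ to the nearest set attaining $W_{k_n}$ tends to zero.

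When the population solution is unique, this is the conclusion of Theorem 2.1 of Jhun and Jin (2000).

For $t\ge0$ define

$$T(A,t)=\int_0^\infty\big(F\{d(\cdot,A)>r\}-t\big)_+\,dr,\qquad T_k(t)=\inf_{1\le|A|\le k}T(A,t).\tag{2.2}$$

Thus $T(A,t)$ is the cost of $A$ after the most distant mass $t$ is discarded. Let

$$t_k(M)=\inf\{t\ge0:\ w(k)T_k(t)\le M\},\qquad n_k=\min\{n:\ K_n\ge k\}.$$

Here $t_k(M)$ is the mass that must be discarded for $k$ clusters to reach the criterion value $M$, and $n_k$ is the sample size at which $k$ first becomes a candidate. Consistency is governed by the ratio $n_kt_k(M)/k$.

**Theorem 2.1.** *Suppose that $M^*>0$.*

*(i) For each $M>M^*$ there is a constant $C$, depending only on $p$ and $M/M^*$, such that the procedure is strongly consistent whenever*
$$n_k\,t_k(M)\ge Ck\quad\text{for all but finitely many }k\le K.$$

*(ii) Let $K=\infty$ and let $w$ be regularly varying. For each $0<M<M^*$ there is $c>0$, depending only on $M/M^*$ and the index of $w$, such that if*
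$$n_{2k}\,t_k(M)\le ck\quad\text{for infinitely many }k,$$
*then $k_n\to\infty$ almost surely along a deterministic subsequence.*

**Proof:** Given in the Appendix. □

For fixed $K$ the condition in (i) is empty, and $M^*>0$ excludes only distributions supported on at most $K$ points. Apart from that degenerate case, (i) contains the theorem of Jhun and Jin under the same moment assumption. If $F$ is not purely singular and $w(k)/k^{1/p}\to\infty$, then $\liminf_k t_k(M)>0$ by Lemma A.2. In that case (i) allows $K_n$ to be a small multiple of $n$.

The two parts combine into an equivalence when near ties are taken into account. Call a candidate $k$ an *$\eta$-minimizer* if its criterion value is at most $1+\eta$ times the minimum over all candidates.

**Corollary 2.1.** *Suppose that $M^*>0$ and that $\mathcal K^*$ is finite and nonempty. Let $w$ be regularly varying, and let $K_n$ be regularly varying with positive index. The following are equivalent.*

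*(a) $n_kt_k(M)/k\to\infty$ for some $M>M^*$.*

*(b) There is $\eta>0$ such that, for every bound $K_n'\to\infty$ with $K'_n=O(K_n)$, almost surely all $\eta$-minimizers lie in $\mathcal K^*$ for all large $n$.*

*(c) There is $\eta>0$ such that, for every such bound, all $\eta$-minimizers lie in $\mathcal K^*$ with probability tending to one.*

**Proof:** Given in the Appendix. □

Both results rest on the following finite sample inequalities.

**Proposition 2.1.** *Let $0<\delta<1/4$. There is $B=B(p,\delta)$ such that, for every $F$, all positive integers $j,k,m,n$ and all $t>0$,*

$$P\Big\{\inf_{l\ge m}W_{l,k}<(1-4\delta)\,T_k(t)\Big\}\le\exp(Bk-\delta^2mt),\tag{2.3}$$

$$P\Big\{W_{n,k+j}>(1+\delta)\,T_k\Big(\frac j{4n}\Big)\Big\}\le2\exp(-\delta^2j/12).\tag{2.4}$$

**Proof:** Given in the Appendix. □

We turn to exact thresholds. Let $f$ be the density of the absolutely continuous part of $F$, and put

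$$Q=Q_p\Big(\int f^{p/(p+1)}\Big)^{(p+1)/p},\qquad \kappa=\frac{v_p}2\int f^2 .$$

Here $Q_p$ is Zador's constant, defined in the Appendix, and $v_p$ is the volume of the unit ball. The value $Q=\infty$ is allowed.

**Proposition 2.2.** *Let $F$ have a density $f$.*

*(i) There is a continuous, strictly decreasing function $\Psi$ on $(0,1)$, with $\Psi(0+)=Q$ and $\Psi(1-)=0$, such that almost surely $k^{1/p}W_{n,k}\to\Psi(t)$ whenever $n\to\infty$ and $k/n\to t\in(0,1)$.*

*(ii) Almost surely, $\liminf k^{1/p}W_{n,k}\ge Q$ whenever $k\to\infty$ and $k/n\to0$. If $F$ has a finite moment of some order greater than one, then $Q<\infty$ and the limit is $Q$.*

*(iii) If $\int f^2<\infty$, $m=m_n\to\infty$ and $m/n\to0$, then*
$$W_{n,n-m}\sim\frac p{p+1}\,\kappa^{-1/p}\,m^{1+1/p}\,n^{-1-2/p}$$
*in probability. This holds almost surely if $m\sim cn^a$ with $c>0$ and $0<a<1$.*

**Proof:** Given in the Appendix, where (A.3) is a formula for $\Psi$. □

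We set $\Psi(0)=Q$.

**Theorem 2.2.** *Let $F$ have a density $f$, let $K_n\to\infty$, and let $w(k)=k^\varepsilon$. In (ii)–(iv) assume also that $\int f^2<\infty$.*

*(i) Let $\varepsilon=1/p$ and $M^*<Q$, and let $\tau^*\in(0,1)$ solve $\Psi(\tau^*)=M^*$. The procedure is strongly consistent if $\limsup K_n/n<\tau^*$. If $\liminf K_n/n>\tau^*$, then $k_n\to\infty$ almost surely.*

*(ii) Let $1/p<\varepsilon<1+2/p$, and put*
$$m_n^*=\Big[\kappa\Big(\frac{p+1}pM^*\Big)^p\,n^{\,p+2-p\varepsilon}\Big]^{1/(p+1)}.$$
*The procedure is strongly consistent if $\liminf(n-K_n)/m_n^*>1$. If $\limsup(n-K_n)/m_n^*<1$, then $k_n\to\infty$ almost surely.*

*(iii) Let $\varepsilon=1+2/p$. Then $P(k_n\in\mathcal K^*)\to1$ if and only if $n-K_n\to\infty$.*

*(iv) Let $\varepsilon>1+2/p$. The procedure is strongly consistent if $K_n\le n-1$ for all large $n$.*

**Proof:** Given in the Appendix. □

Smaller exponents give no population target when $F$ has a moment of order greater than one. Indeed, Zador's theorem then gives $k^\varepsilon W_k\to0$ for $\varepsilon<1/p$.

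### Choice of the weight function

Jhun and Jin recommend the random weight $w(k)=k^{\varepsilon_n}$, where

$$\varepsilon_n=\frac1{K_n-1}\sum_{k=2}^{K_n}\varepsilon_{nk},\qquad \varepsilon_{nk}=\frac{\log(W_{n,1}/W_{n,k})}{\log k}.\tag{2.5}$$

For fixed $K$ they show that $\varepsilon_n$ converges to a limit that depends on $K$. With a growing bound this dependence disappears.

**Theorem 2.3.** *Let $F$ have a density and a finite moment of some order greater than one. Let $K_n\to\infty$ and $K_n/n\to\tau\in[0,1)$, and put*
$$D=W_1\exp\Big(-\int_0^1\log\Psi(\tau u)\,du\Big).$$
*Then, almost surely,*
$$\varepsilon_n=\frac1p+\frac{\log D+o(1)}{\log K_n}.$$
*Define $M^*$ and $\mathcal K^*$ by (2.1) with the weight $k^{1/p}$. The procedure with weight $k^{\varepsilon_n}$ is strongly consistent for this target if $M^*<\min\{Q,D\Psi(\tau)\}$. If $M^*>D\Psi(\tau)$, then $k_n\to\infty$ almost surely.*

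*In particular, if $M^*<Q$ and $1\notin\mathcal K^*$, the procedure is strongly consistent for every $K_n\to\infty$ with $K_n=o(n)$.*

**Proof:** Given in the Appendix. □

The condition $1\notin\mathcal K^*$ cannot be omitted. Some $k\ge2$ has $\varepsilon_{nk}\ge\varepsilon_n$, and for this $k$ we have $k^{\varepsilon_n}W_{n,k}\le W_{n,1}$. So $k=1$ is never the only minimizer under (2.5).

## 3. EXAMPLES

The first example has a threshold close to $n$, and the second has one at a fractional power of $n$. The third concerns the data dependent weight.

**Example 3.1** Let $F$ be uniform on $(0,1)\cup(2,3)$ and let $w(k)=k^{3/2}$, as in Example 2.1 of Jhun and Jin (2000). Here $W_1=1$, $W_2=1/4$ and $W_k\ge1/(2k)$. Hence $\mathcal K^*=\{2\}$ and $M^*=2^{-1/2}$. Since $\kappa=1/2$, Theorem 2.2(ii) gives $m_n^*=2^{-1/4}n^{3/4}$. If $n-K_n\sim cn^{3/4}$, then almost surely $k_n\to2$ for $c>2^{-1/4}$, and $k_n\to\infty$ for $c<2^{-1/4}$. □

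**Example 3.2** For $l\ge1$ let $\mu_l$ be uniform on the $2^l$ segments $\{i2^{-l}\}\times[0,1]$, $1\le i\le2^l$. Let $F=\sum_l\pi_l\mu_l$ with $\pi_l$ proportional to $2^{-l/2}$. Take $K=\infty$ and $w(k)=k^\varepsilon$ with $3/4<\varepsilon<1$.

Let $k$ be large and $4^l\le k$. Any $k$ balls of radius $2^l/(4k)$ cover at most half of the mass of $\mu_l$. In the other direction, we may give each segment of level $i\le l$ a total of $\lfloor(1-2^{-1/4})k\,2^{(i-l)/4-i}\rfloor$ equally spaced centers, which uses at most $k$ centers. These two observations give

$$T_k(\pi_l/4)\ge c_1\,2^{l/2}/k,\qquad T_k\Big(\sum_{i>l}\pi_i\Big)\le c_2\,2^{l/2}/k .$$

Taking $4^l$ of order $k$ shows that $W_k\ge c_3k^{-3/4}$, so $M^*>0$. Taking $2^{l/2}$ to be a large or a small multiple of $k^{1-\varepsilon}$ shows that $t_k(M)$ is of exact order $k^{\varepsilon-1}$ for every $M>0$. By Theorem 2.1, the procedure with $K_n\sim cn^{1/(2-\varepsilon)}$ is strongly consistent for small $c$ and inconsistent for large $c$. Thus $K_n=o(n)$ does not suffice in general, even for nonatomic distributions with compact support. □

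**Example 3.3** Let $F$ be uniform on $j$ disjoint closed unit disks in the plane. Kamgar-Parsi and Kamgar-Parsi (2019) used such ideal clusters to study a multiplicative penalty for k-means.

Among sets of given area, a disk minimizes the integral of the distance to a point. Together with convexity this gives $k^{1/2}W_k\ge\frac23\sqrt j$. Equality requires the $k$ cells to be equal disks, so it holds only for $k=j$. The constant $Q_2=0.3771\ldots$ is the mean distance to the center in a regular hexagon of unit area (Graf and Luschgy, 2000, Section 8). Hence $Q=Q_2\sqrt{j\pi}>\frac23\sqrt j=M^*$.

By Theorem 2.3, for $j\ge2$ the rule (2.5) gives $k_n\to j$ almost surely for every $K_n\to\infty$ with $K_n=o(n)$, however close the disks are. □

## 4. CONCLUSIONS

The modified k-spatial medians clustering does not need a fixed bound on the number of clusters. For general distributions, the admissible growth of the bound is governed by the mass that must be trimmed before a large $k$ becomes competitive. For the densities and power weights of Theorem 2.2 the transition is sharp. We have not determined the behavior exactly at the thresholds in Theorem 2.2(i), (ii), or in the equality cases of Theorem 2.3.

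Whenever the procedure is strongly consistent and $\mathcal K^*=\{k^*\}$, its output is eventually an ordinary set of sample $k^*$-spatial medians. Any limit law for those centers, such as the normal limit in Theorem 2.2 of Jhun and Jin (2000), therefore carries over to the growing bound.

## APPENDIX

We use three published results.

**(Z)** *Zador's theorem* (Graf and Luschgy, 2000, Theorem 6.2). There is $Q_p\in(0,\infty)$ with the following property. If a finite measure $\mu$ has a finite moment of some order greater than one, and its absolutely continuous part has density $g$, then $k^{1/p}W_k(\mu)\to Q_p(\int g^{p/(p+1)})^{(p+1)/p}<\infty$.

**(P)** *Pierce's bound* (Pagès, 2018, Theorem 5.2). For $\gamma>1$, every probability measure $\mu$ and every $k$, $W_k(\mu)\le c_{p,\gamma}\,k^{-1/p}(\int\|x\|^\gamma d\mu)^{1/\gamma}$.

**(MP)** *A law of large numbers* (a rescaled special case of Mitsche and Penrose, 2020, Theorem 2.1 and Proposition 2.3). Let $\zeta\ge0$ be a measurable, translation invariant function of finite subsets of $R^p$, with $\zeta(\emptyset)=0$ and $\zeta(\{0\})=1$. Suppose that, for disjoint $Y$ and $Z$,
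$$\zeta(Y)+\zeta(Z)-|\{y\in Y:d(y,Z)\le2\}|\le\zeta(Y\cup Z)\le\zeta(Y)+\zeta(Z).$$
Suppose also that $\zeta(Y)\le1+u|Y|$ whenever $Y$ lies in a ball of radius $u$. Then
$$\rho(\lambda)=\lim_{s\to\infty}E\zeta(\mathcal P_\lambda\cap[0,s]^p)/(\lambda s^p)$$
exists, where $\mathcal P_\lambda$ is a Poisson process of intensity $\lambda$. Moreover $\rho\le1$ and $\rho(0+)=1$. If $F$ has density $f$, $\theta>0$ and $\mathcal X_n=\{X_1,\dots,X_n\}$, then $n^{-1}\zeta(\theta n^{1/p}\mathcal X_n)\to\int\rho(\theta^{-p}f)f$ almost surely.

The first lemma contains the known argument for fixed $k$; compare Pollard (1981) and Jaffe (2022). With $\min\emptyset=\infty$, put
$$\Lambda=\lim_{L\to\infty}\ \liminf_{n\to\infty}\ \min_{L<k\le K_n}w(k)W_{n,k}.$$

**Lemma A.1.** *Almost surely $W_{n,k}\to W_k$ for every $k$. If $\Lambda>M^*>0$ almost surely, the procedure is strongly consistent. Almost surely, $k_n\to\infty$ along any subsequence on which $\limsup\min_{k\le K_n}w(k)W_{n,k}<M^*$.*

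**Proof.** The functions $d(\cdot,A)$ are 1-Lipschitz, and $F_n\to F$ almost surely in the Wasserstein distance of order one. Hence $\sup_A|\int d(x,A)\,d(F_n-F)|\to0$. This proves the first and last assertions.

If $\Lambda>M^*$, there is $L$ such that both the population criterion and, for large $n$, the sample criterion exceed $M^*$ by a fixed amount for all candidates $k>L$. So $\mathcal K^*$ is finite and nonempty, and it eventually contains $k_n$.

Consider a subsequence on which $k_n=k\in\mathcal K^*$. On it, $\int d(x,A_n)\,dF\to W_k$. Pass to a further subsequence on which each center converges or tends to infinity. By Fatou's lemma the finite limits form a nonempty set $A$ of cost $W_k>0$. If $|A|<k$, adding a point of the support of $F$ outside $A$ would lower the cost below $W_k$. Hence $|A|=k$ and $A_n\to A$. □

**Proof of Proposition 2.1** We prove (2.3) in three steps.

*Step 1: a small family of sets.* Consider a partition of $R^p$ into congruent cubes and an integer $s\ge1$. Put $N=(1+\lceil1/\delta\rceil)s$. We construct a family $\mathcal V$ of at most $4^N$ sets such that, for every union $U$ of at most $s$ cubes, some $V\in\mathcal V$ satisfies

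$$V\subset U^c,\qquad F(V)\ge(1-\delta)F(U^c).\tag{A.1}$$

Make each of the $N$ heaviest cubes a cell. Let $q$ be the smallest of their masses, and let $h$ be the total mass of the other cubes. Each of the other cubes has mass at most $q$, so they can be grouped into at most $N$ further cells of mass at most $q+h/N$. To do so, list them, close a group as soon as its mass reaches $h/N$, and let the $N$th group, if reached, take all the rest. Let $\mathcal V$ consist of all unions of cells.

Given $U$, let $V$ be the union of the cells disjoint from $U$. If $U$ contains $s_1$ of the heaviest cubes and $s_2$ others, then
$$F(U^c)\ge(N-s_1)q+h-s_2q\ge(N-s)(q+h/N).$$
The set $U^c\setminus V$ is covered by at most $s$ of the grouped cells. Its mass is therefore at most $s(q+h/N)\le\delta F(U^c)$, which proves (A.1).

*Step 2: integration over scales.* For $r>0$ use the dyadic cubes whose diameter lies in $(\delta r/2,\delta r]$. A ball of radius $r$ meets at most $b=b(p,\delta)$ of them. Let $\mathcal V_r$ be the family of Step 1 with $s=bk$, so that $|\mathcal V_r|\le e^{Bk}$ with $B=B(p,\delta)$. Put
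$$Z_n(r)=\max_{V\in\mathcal V_r}\{(1-\delta)F(V)-F_n(V)\},$$
which is piecewise constant in $r$. For $|A|\le k$, apply (A.1) to the union $U$ of the cubes that meet $\{d(\cdot,A)\le r\}$. Since $U\subset\{d(\cdot,A)\le(1+\delta)r\}$, we get

$$F_n\{d(\cdot,A)>r\}\ge(1-\delta)^2F\{d(\cdot,A)>(1+\delta)r\}-Z_n(r).\tag{A.2}$$

We may assume that $T=T_k(t)>0$. Put $R=T/t$. We claim that
$$\int_0^RF\{d(\cdot,A)>r\}\,dr\ge T .$$
If $F\{d(\cdot,A)>R\}\ge t$, the integral is at least $Rt=T$. Otherwise the integrand in (2.2) vanishes beyond $R$, and the integral is at least $T(A,t)\ge T$.

Now integrate (A.2) over $(0,R)$ and minimize over $A$. Since $(1-\delta)^2/(1+\delta)\ge1-3\delta$,
$$W_{n,k}\ge T\,(1-3\delta-\bar Z_n/t),\qquad \bar Z_n=\frac1R\int_0^RZ_n(r)\,dr .$$

*Step 3: a maximal inequality.* Since $1-e^{-\delta}\ge\delta(1-\delta)$, the binomial generating function gives
$$E\exp\big(\delta m\{(1-\delta)F(V)-F_m(V)\}\big)\le1$$
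for every $V$. Hence $Ee^{\delta mZ_m(r)}\le e^{Bk}$, and Jensen's inequality gives $Ee^{\delta m\bar Z_m}\le e^{Bk}$.

The sequences $F_n(V)$ are reverse martingales for a common filtration. By convexity, $(e^{\delta m\bar Z_n})_{n\ge m}$ is a reverse submartingale. Doob's inequality yields
$$P\Big\{\sup_{n\ge m}\bar Z_n>\delta t\Big\}\le e^{Bk-\delta^2mt},$$
and (2.3) follows.

For (2.4) we may assume that $j<n$. Put $t=j/(4n)$, take $T'>T_k(t)$, and choose $A$ with $|A|\le k$ and $T(A,t)\le T'$. Represent the distances $d(X_i,A)$ as $g(U_i)$, with $g$ nonincreasing and the $U_i$ independent and uniform on $(0,1)$. Then $\int_t^1g=T(A,t)\le T'$, so $g(2t)\le T'/t$.

The number of $i\le n$ with $U_i\le2t$ has mean $j/2$. By Chernoff's bound it exceeds $j$ with probability at most $e^{-j/6}$. The variables $(t/T')\,g(U_i)1\{U_i>2t\}$ lie in $[0,1]$, and their sum has mean at most $j/4$. This sum exceeds $(1+\delta)j/4$ with probability at most $e^{-\delta^2j/12}$.

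Outside these two events, adding the observations with $U_i\le2t$ to $A$ shows that $W_{n,k+j}\le(1+\delta)T'$. Let $T'\downarrow T_k(t)$. □

**Proof of Theorem 2.1** (i) If $K<\infty$ then $\Lambda=\infty$, so let $K=\infty$. Choose $\delta$ with $M'=(1-4\delta)M>M^*$, and put $C=2(B+1)/\delta^2$. For large $k$ apply (2.3) with $m=n_k$ and $t=t_k(M)/2>0$. Since $w(k)T_k(t)>M$,
$$P\{w(k)W_{n,k}<M'\text{ for some }n\ge n_k\}\le e^{-k}.$$
Now $k\le K_n$ implies $n\ge n_k$. The Borel–Cantelli lemma therefore gives $\Lambda\ge M'$ almost surely, and Lemma A.1 applies.

(ii) Let $\varepsilon$ be the index of $w$. Choose $\delta<1/4$ with $(1+\delta)^{1+\varepsilon}M<M^*$, and put $c=\delta/5$. Write $j=\lceil\delta k\rceil$. If $nt_k(M)\le\delta k/5$, then $j/(4n)>t_k(M)$. So (2.4) shows that, with probability at least $1-2e^{-\delta^3k/12}$,

$$w(k+j)W_{n,k+j}\le(1+\delta)M\,\frac{w(k+j)}{w(k)}=(1+\delta)^{1+\varepsilon}M+o(1).\tag{$*$}$$

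Apply this with $n=n_{2k}$ for the $k$ in the hypothesis, and note that $k+j\le2k\le K_n$. The Borel–Cantelli lemma and Lemma A.1 finish the proof. □

**Proof of Corollary 2.1** Assume (a). The sequence $n_k$ is regularly varying, being an asymptotic inverse of $K_n$. If $K'_n\le mK_n$, the entry times for $K'_n$ satisfy $n'_k\ge n_{\lceil k/m\rceil}$, which is at least a constant multiple of $n_k$. The proof of Theorem 2.1(i) then gives $\Lambda\ge M'$ for the bound $K_n'$, with $M'>M^*$ independent of that bound.

Also $M''=\inf_{k\notin\mathcal K^*}w(k)W_k>M^*$, because $w(k)W_k>M$ for all large $k$. Any $\eta>0$ with $(1+\eta)M^*<\min(M',M'')$ gives (b). Clearly (b) implies (c).

Suppose that (a) fails, and let $\eta>0$. Choose $M>M^*$ and $\delta<1/4$ with $(1+\delta)^{1+\varepsilon}M<(1+\eta)M^*$, where $\varepsilon$ is the index of $w$. There is $L>0$ such that $n_kt_k(M)\le Lk$ for infinitely many $k$. For these $k$ take $n=\lfloor\delta n_k/(5L)\rfloor$, so that $(*)$ holds with probability tending to one.

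By regular variation and $K_{n_k}\ge k$, there is an integer $m$ with $mK_n\ge2k$ for all large such $k$. Use the bound $K'_n=mK_n$. If all $\eta$-minimizers lie in $\mathcal K^*$, the minimum of the criterion is $M^*+o(1)$. But then $(*)$ makes $k+j\notin\mathcal K^*$ an $\eta$-minimizer. Thus (c) fails. □

**Lemma A.2.** *For every $F$ and every $t>0$, $\limsup_kk^{1/p}T_k(t)\le Q$. Moreover $\lim_{t\downarrow0}\liminf_kk^{1/p}T_k(t)=Q$.*

**Proof.** Let $H$ be a cube. If $F(H^c)\le t$, then $T_k(t)\le W_k(F|_H)$, and (Z) gives the first claim.

For $\delta>0$ there is a grid of at most $\lceil\delta k\rceil$ points that comes within $r=c_{H,\delta}k^{-1/p}$ of every point of $H$. Adding this grid to a set $A$ with $|A|\le k$ shows that
$$T(A,t)\ge\int\min\{d(x,A),r\}\,dF-rt\ge W_{k+\lceil\delta k\rceil}(F|_H)-rt .$$
Multiply by $k^{1/p}$ and apply (Z). Then let $t\downarrow0$, $\delta\downarrow0$ and $H\uparrow R^p$, in this order. □

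**Proof of Proposition 2.2** We use the facility location cost
$$\zeta(Y)=\min_A\Big\{|A|+\sum_{y\in Y}d(y,A)\Big\},\qquad\zeta(\emptyset)=0 .$$
It is subadditive, and adding a point increases it by an amount in $[0,1]$. In an optimal solution every center is used and every point is within distance 1 of its center. So $\zeta$ is additive over sets at distance greater than 2 from one another. These facts give the two-sided inequality in (MP), and its other hypotheses are immediate.

*Step 1: the function $\Psi$.* By (MP), almost surely
$$G_n(\theta):=\min_{k\le n}\Big\{\frac kn+\theta n^{1/p}W_{n,k}\Big\}=\frac{\zeta(\theta n^{1/p}\mathcal X_n)}n\ \longrightarrow\ G(\theta):=\int\rho(\theta^{-p}f)f .$$
By concavity this holds for all $\theta>0$ simultaneously, and $G$ is continuous. We have $G\le1$ and $G(\infty)=1$. Placing at most $\lceil\delta n\rceil$ grid points in a large cube, and a center at each observation outside it, gives $G(\theta)\le2\delta+c_\delta\theta$. Hence $G(0+)=0$. For $0<t<1$ define

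$$\psi(t)=\sup_{\theta>0}\frac{G(\theta)-t}\theta,\qquad\Psi(t)=t^{1/p}\psi(t).\tag{A.3}$$

The supremum is positive and attained. The function $\psi$ is convex, hence continuous. If $G\le1/2$ on $(0,\theta_0]$, then $\psi(t)\le(1-t)/\theta_0$ for $t\ge1/2$. Hence $\Psi(1-)=0$.

*Step 2: convergence for $k/n\to t\in(0,1)$.* The definition of $G_n$ gives $\liminf n^{1/p}W_{n,k}\ge\psi(t)$.

For the upper bound, call a list of centers with an assignment of the observations a *solution*. Let $a$ be its number of centers divided by $n$, and let $b$ be $n^{1/p}$ times its mean assigned distance. Let $\theta$ attain the supremum in (A.3), and let $0<h<\theta/2$. Take optimal solutions $\mathcal S_\pm$ for $G_n(\theta\pm h)$. Their parameters satisfy
$$a_\pm+(\theta\pm h)b_\pm\le t+(\theta\pm h)\psi(t)+o(1),\qquad a_\pm+\theta b_\pm\ge t+\theta\psi(t)-o(1).$$
Eliminating $b_\pm$ gives $a_-\le t+o(1)$ and $a_+\ge t-o(1)$. Since $b_\pm\le2/\theta$, we also have $a_\pm+\theta b_\pm\le G(\theta)+O(h)+o(1)$.

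Order the observations by their first coordinate. Form a hybrid solution in which the first $j$ observations follow $\mathcal S_+$ and the others follow $\mathcal S_-$. Discard unused centers, and count centers from the two solutions separately. As $j$ runs from $0$ to $n$, the parameter $a$ moves from $a_-$ to $a_+$ in steps of at most $1/n$. Choose $j$ with $a=t+o(1)$.

Consider also the opposite hybrid, with the same $j$ and the roles of $\mathcal S_\pm$ exchanged. The sum of $a+\theta b$ over the two hybrids exceeds the sum over $\mathcal S_\pm$ by $1/n$ times the number of centers that serve both sides of the cut. Such centers serve only observations within $O(n^{-1/p})$ of the cutting hyperplane. There are $o(n)$ such observations, uniformly in $j$, by the Glivenko–Cantelli theorem and the continuity of the first marginal of $F$.

The opposite hybrid has $a+\theta b\ge G_n(\theta)$. The chosen hybrid therefore has $a+\theta b\le G(\theta)+O(h)+o(1)$, that is, $b\le\psi(t)+O(h)+o(1)$. Letting $h\downarrow0$, we get $\limsup n^{1/p}W_{n,k}\le\psi(t)$ whenever $k/n\to t'>t$. Continuity of $\psi$ completes this step.

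*Step 3: strict monotonicity.* Let $0<s<t<1$, and put
$$4\beta=(1-s/t)^{3/s},\qquad q=(1-\beta/2)s/t,\qquad k=\lfloor sn\rfloor .$$
Take an optimal partition of the sample into $k$ clusters, and retain each observation independently with probability $q$. The retained points form a sample from $F$ of binomial size $N$, with $N/n\to q$ in probability.

For large $n$, at least $k/2$ clusters have at most $3/s$ points. Each of these is emptied independently with probability at least $4\beta$. So, with probability tending to one, at most $(1-\beta)k$ centers remain in use. This is fewer than $l=\lfloor tN\rfloor\sim(1-\beta/2)k$.

By Markov's inequality, the total retained distance is at most $(1+\delta)qnW_{n,k}$ with probability at least $\delta/(1+\delta)$. By Step 2, $l^{1/p}$ times the optimal cost of the retained sample with $l$ centers tends to $\Psi(t)$ in probability. Hence $\Psi(t)\le(1+\delta)(1-\beta/2)^{1/p}\Psi(s)$. Letting $\delta\downarrow0$ gives $\Psi(t)<\Psi(s)$.

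*Step 4: small $k/n$.* Fix $\delta$ and $u>0$. By (2.3) and the Borel–Cantelli lemma, almost surely $W_{n,k}\ge(1-4\delta)T_k(u)$ for all large $k$ and all $n\ge(B+1)k/(\delta^2u)$. With Lemma A.2, this gives the lower bound in (ii) and $\Psi(0+)\ge Q$.

Next apply (2.4) with $k=\lfloor tn/(1+\delta)\rfloor$ and $j=\lceil\delta k\rceil$. Lemma A.2 gives $\Psi(t)\le(1+\delta)^{1+1/p}Q$ for every small $\delta$. This completes (i).

Now let $F$ have a finite moment of order $\gamma>1$. Let $A'_k$ consist of a set attaining $W_k$ and the grid in the cube $H$ from the proof of Lemma A.2. The functions $h_k=k^{1/p}d(\cdot,A'_k)1_H$ are uniformly bounded. Hoeffding's inequality therefore gives $\max_{k\le n}|\int h_k\,d(F_n-F)|\to0$ almost surely. Also $\limsup\int h_k\,dF\le Q$ by (Z).

Serve the observations outside $H$ with $\lceil\delta k\rceil$ more centers, by applying (P) to the image of $F_n$ under $x\mapsto x1_{H^c}(x)$. Almost surely, as $k\to\infty$ with $k\le n$,
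$$\limsup k^{1/p}W_{n,k+2\lceil\delta k\rceil}\le Q+c_{p,\gamma}\,\delta^{-1/p}\Big(\int_{H^c}\|x\|^\gamma dF\Big)^{1/\gamma}.$$
Let $H\uparrow R^p$ and then $\delta\downarrow0$. Since $W_{n,k}$ is monotone in $k$, (ii) follows.

*Step 5: $k$ close to $n$.* Here the cost is determined by the shortest interpoint distances, whose behavior is classical (Silverman and Brown, 1978). Put
$$S_n(r)=n-\zeta(\mathcal X_n/r)=\max_{0\le l<n}\{l-nW_{n,n-l}/r\}.$$
This is nonnegative and nondecreasing in both $n$ and $r$. We claim that, as $n\to\infty$ and $nr^p\to0$,

$$ES_n(r)\sim\frac{\kappa n^2r^p}{p+1},\qquad \operatorname{Var}S_n(r)=O(n^2r^p).\tag{A.4}$$

Let $g_u(x)$ be the $F$-mass of the ball of radius $u$ about $x$. As $u\to0$, $g_u/(v_pu^p)\to f$ almost everywhere. This ratio is dominated by the maximal function of $f$, which is square integrable. Hence $P(\|X_1-X_2\|\le u)\sim2\kappa u^p$, and
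$$S'=\sum_{i<j\le n}(1-\|X_i-X_j\|/r)_+\quad\text{satisfies}\quad ES'\sim\frac{\kappa n^2r^p}{p+1}.$$

Join two observations if their distance is at most $2r$. Both $S_n(r)$ and $S'$ are additive over the components of this graph. They agree on components with one or two points. On a larger component both lie between zero and the number of edges, and every edge there has an endpoint with another neighbor. By dominated convergence,
$$E|S_n(r)-S'|\le n^2\int g_{2r}\min(1,ng_{2r})\,f=o(n^2r^p).$$
Deleting $X_i$ changes $S_n(r)$ by at most one, and not at all if $X_i$ is isolated. The Efron–Stein inequality gives $\operatorname{Var}S_n(r)\le n^2P(\|X_1-X_2\|\le2r)$. This proves (A.4).

Put $r_n=(m/(\kappa n^2))^{1/p}$ and $y(l)=nW_{n,n-l}/(mr_n)$. By (A.4), for each $u>0$,

$$\phi_n(u):=\frac{uS_n(ur_n)}m=\max_l\Big\{\frac{ul}m-y(l)\Big\}\ \longrightarrow\ \frac{u^{p+1}}{p+1}\tag{A.5}$$

in probability.

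If $m\sim cn^a$, the convergence is almost sure. Indeed, on the block $\lceil(1+\delta)^i\rceil\le n\le\lceil(1+\delta)^{i+1}\rceil$, monotonicity bounds $S_n(ur_n)$ by its values at the extreme sample sizes and radii of the block. The Chebyshev bounds for these values are summable in $i$, and we may then let $\delta\downarrow0$.

Taking $u=1$ and $l=m$ in (A.5) gives $y(m)\ge p/(p+1)-o(1)$. For $u>1$ let $l_u$ attain the maximum. Then $l_u/m$ is a subgradient at $u$ of the convex function $\phi_n$. Hence $l_u/m\to u^p>1$ and $y(l_u)\to pu^{p+1}/(p+1)$. Since $y$ is nondecreasing, letting $u\downarrow1$ gives $y(m)\to p/(p+1)$, in the same mode of convergence as (A.5). This is (iii). □

**Proof of Theorem 2.2** Every $W_k$ is positive, and $\liminf k^{1/p}W_k\ge Q>0$ by Lemma A.2. So $M^*>0$ in all four cases.

(i) If $\tau=\limsup K_n/n<\tau^*$, Proposition 2.2(i), (ii) gives $\Lambda\ge\Psi(\tau)>M^*$. If $\liminf K_n/n>\tau^*$, then for some $t\in(\tau^*,1)$ the value $k=\lfloor tn\rfloor$ is eventually a candidate. Its criterion tends to $\Psi(t)<M^*$. Lemma A.1 gives both conclusions.

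Now let $\varepsilon>1/p$, and consider sequences with $k\to\infty$, $k\le K_n$ and $k/n\to t\le1$. If $t<1$, then $k^\varepsilon W_{n,k}\to\infty$ by Proposition 2.2. If $t=1$, then $k^\varepsilon W_{n,k}\ge(1-o(1))n^\varepsilon W_{n,K_n}$. Hence, when $K_n<n$ for large $n$, almost surely

$$\Lambda\ge\liminf_n n^\varepsilon W_{n,K_n}.\tag{A.6}$$

The same inequality holds along any subsequence of $n$.

(ii) For $u>0$ and $m=\lceil um_n^*\rceil$, Proposition 2.2(iii) gives $n^\varepsilon W_{n,n-m}\to u^{1+1/p}M^*$ almost surely. Under the first hypothesis, $K_n\le n-m$ eventually for some $u>1$, and (A.6) gives $\Lambda>M^*$. Under the second, $n-m$ is eventually a candidate for some $u<1$. Apply Lemma A.1 in each case.

(iii) Let $n-K_n\to\infty$. Proposition 2.2(iii) with $m=\min(n-K_n,\lfloor\sqrt n\rfloor)$ shows that $n^\varepsilon W_{n,K_n}\to\infty$ in probability. Every subsequence has a further subsequence on which this holds almost surely. There (A.6) and the argument of Lemma A.1 apply. Hence $P(k_n\in\mathcal K^*)\to1$.

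Otherwise, $K_n\ge n-m$ along a subsequence, for some fixed $m\ge1$. Take $m$ disjoint blocks of $\lfloor n/m\rfloor$ observations, and put $r=M^*n^{-2/p}/(4m)$. By (A.4) and the second moment inequality, $P\{S_{\lfloor n/m\rfloor}(r)>0\}$ is bounded away from zero for large $n$. By independence, so is the probability that every block contains a pair at distance at most $2r$.

On that event, merging these pairs gives $(n-m)^\varepsilon W_{n,n-m}\le M^*/2$. The set $\mathcal K^*$ is finite because $k^\varepsilon W_k\to\infty$, and the criterion at each of its elements tends to $M^*$. So $P(k_n\in\mathcal K^*)$ does not tend to one.

(iv) The quantity $\Delta_n=nW_{n,n-1}$ is the smallest interpoint distance. Choose $b$ with $2/p<b<\varepsilon-1$. Then $P(\Delta_{2^{i+1}}\le2^{-ib})=O(2^{i(2-bp)})$, which is summable. Since $\Delta_n$ is nonincreasing, almost surely $\Delta_n\ge n^{-b}$ for large $n$. Now (A.6) gives $\Lambda=\infty$. □

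**Proof of Theorem 2.3** Put $\lambda_{n,k}=\log\{W_{n,1}/(k^{1/p}W_{n,k})\}$. Then
$$\Big(\varepsilon_n-\frac1p\Big)\log K_n=\frac1{K_n-1}\sum_{k=2}^{K_n}\lambda_{n,k}\,\frac{\log K_n}{\log k}.$$

Work on the almost sure event given by Lemma A.1 and Proposition 2.2(i), (ii). Every sequence of pairs with $n\to\infty$ and $k\le K_n$ has a subsequence on which $k^{1/p}W_{n,k}$ has a finite positive limit. So $\lambda_{n,k}$ is uniformly bounded for large $n$ and $k\le K_n$.

The terms with $k\le\sqrt{K_n}$ therefore contribute $o(1)$. In the other terms, $\log K_n/\log k\le2$. For $k=\lceil uK_n\rceil$ with $0<u\le1$, the summand tends to $\log\{W_1/\Psi(\tau u)\}$. Dominated convergence gives the expansion of $\varepsilon_n$.

In particular, $k^{\varepsilon_n}W_{n,k}\to k^{1/p}W_k$ for each fixed $k$. So the proof of Lemma A.1 applies with the random weight in the definition of $\Lambda$.

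Consider a sequence with $k\to\infty$, $k\le K_n$, $k/n\to t\le\tau$ and $\log k/\log K_n\to s\in[0,1]$. Along it,
$$k^{\varepsilon_n}W_{n,k}\to D^s\,\Psi(t).$$
If $s=1$, the limit is at least $D\Psi(\tau)$. If $s<1$, then $t=0$ and the limit is $D^sQ\ge\min\{Q,DQ\}$. Since $Q\ge\Psi(\tau)$, we obtain $\Lambda\ge\min\{Q,D\Psi(\tau)\}$. For $k=K_n$ the limit equals $D\Psi(\tau)$. Lemma A.1 now gives both assertions about $k_n$.

Finally, $D\Psi(0)=W_1$ when $\tau=0$, and $M^*<W_1$ means exactly that $1\notin\mathcal K^*$. □

## REFERENCES

Charikar, M., O'Callaghan, L. & Panigrahy, R. (2003). "Better streaming algorithms for clustering problems", *Proceedings of the 35th ACM Symposium on Theory of Computing*, 30-39.

Cuesta-Albertos, J. A., Gordaliza, A. & Matrán, C. (1997). "Trimmed k-means: an attempt to robustify quantizers", *Annals of Statistics*, **25**, 553-576.

Fisher, M. L. & Hochbaum, D. S. (1980). "Probabilistic analysis of the planar k-median problem", *Mathematics of Operations Research*, **5**, 27-34.

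Gaenssler, P. (1988). "On a modification of the k-means clustering procedure", *Data Analysis and Informatics, V*, Elsevier, 365-371.

Godichon-Baggioni, A. & Surendran, S. (2022). "A penalized criterion for selecting the number of clusters for K-medians", arXiv:2209.03597.

Graf, S. & Luschgy, H. (2000). *Foundations of Quantization for Probability Distributions*, Lecture Notes in Mathematics 1730, Springer.

Hochbaum, D. & Steele, J. M. (1982). "Steinhaus's geometric location problem for random samples in the plane", *Advances in Applied Probability*, **14**, 56-67.

Jaffe, A. Q. (2022). "Strong consistency for a class of adaptive clustering procedures", arXiv:2202.13423.

Jhun, M. & Jin, S. (2000). "On a modified k-spatial medians clustering", *Journal of the Korean Statistical Society*, **29**, 247-260.

Kamgar-Parsi, B. & Kamgar-Parsi, B. (2019). "Penalized k-means algorithms for finding the correct number of clusters in a dataset", arXiv:1911.06741.

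Krzanowski, W. J. & Lai, Y. T. (1988). "A criterion for determining the number of groups in a data set using sum-of-squares clustering", *Biometrics*, **44**, 23-34.

Marriott, F. H. C. (1971). "Practical problems in a method of cluster analysis", *Biometrics*, **27**, 501-514.

McGivney, K. & Yukich, J. E. (1999). "Asymptotics for geometric location problems over random samples", *Advances in Applied Probability*, **31**, 632-642.

Meyerson, A., O'Callaghan, L. & Plotkin, S. (2004). "A k-median algorithm with running time independent of data size", *Machine Learning*, **56**, 61-87.

Mitsche, D. & Penrose, M. D. (2020). "Limit theory of combinatorial optimization for random geometric graphs", arXiv:2006.14915. Published in *Annals of Applied Probability*, **31** (2021).

Pagès, G. (2018). *Numerical Probability*, Springer.

Papadimitriou, C. H. (1981). "Worst-case and probabilistic analysis of a geometric location problem", *SIAM Journal on Computing*, **10**, 542-557.

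Pollard, D. (1981). "Strong consistency of k-means clustering", *Annals of Statistics*, **9**, 135-140.

Rost, D. (1995). "A simulation study of the weighted k-means cluster procedure", *Journal of Statistical Computation and Simulation*, **53**, 51-63.

Silverman, B. & Brown, T. (1978). "Short distances, flat triangles and Poisson limits", *Journal of Applied Probability*, **15**, 815-825.

Zemel, E. (1984). "Probabilistic analysis of geometric location problems", *Annals of Operations Research*, **1**, 215-238.
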